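# Bridge regression: the size of the tuning grid

Claude

*Autonomous unpublished manuscript*

## Abstract

Bridge regression is commonly tuned by searching a fixed grid of penalty levels $\lambda$ and penalty orders $q$. We determine how large the grid must be when nonconvex orders are allowed. We consider exact bridge estimators under in-sample prediction loss, with Gaussian errors, bounded signal-to-noise ratio and $p\le n^a$ standardized predictors, where $a<1/3$. All orders are at least a fixed $q_-\in(0,1/2]$. Up to powers of $\log n$, the best grid of $K$ points chosen before seeing the data loses a worst-case factor $\min\{p,\,1+p\sqrt n/K\}$ against continuous tuning over a compact range. Thus about $p\sqrt n$ points are necessary and sufficient, and $\sqrt n$ points guarantee essentially nothing beyond least squares. The lower bound uses a model with five nonzero coefficients. In this model every deterministic tuning with $q\ge q_-$ is almost as poor as least squares, although a noise-dependent tuning has logarithmic loss.

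*Key words:* Bridge regression, Grid search, Lower bound, Multicollinearity, Nonconvex penalty, Tuning parameter selection.

## 1 Introduction

A penalized regression method defines a family of estimators, and its performance depends on which members are actually tried. This matters especially for bridge regression (Frank and Friedman, 1993), where the shape of the penalty is tuned together with its size.

We work with the linear model

$$Y=X\beta+z,\qquad z\sim N(0,I_n), \tag{1.1}$$

where the columns of the fixed matrix $X$ are centered and have unit length. A different error variance only rescales the tuning parameter. The bridge estimator is

$$\hat\beta(\lambda,q)\in\arg\min_b\Big\{\|Y-Xb\|^2+\lambda\sum_j|b_j|^q\Big\}. \tag{1.2}$$

Huang et al. (2008) established its oracle property for $q<1$ with a diverging number of predictors. Park and Yoon (2011) proposed choosing $q$ from the data. In their main simulation they select by validation among twenty values of $\lambda$ and nine values of $q$ between $0.1$ and $3$. We ask how much a finer search can improve this procedure, and when further refinement stops helping.

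The closest earlier results concern one tuning parameter and a convex objective. Mairal and Yu (2012), Giesen et al. (2012) and Ndiaye et al. (2019) bound the number of values of $\lambda$ needed to approximate a solution path. For least squares loss it has order $\epsilon^{-1/2}$ at objective accuracy $\epsilon$. Feng and Simon (2019), Bellec and Yang (2020) and Le et al. (2026) study the statistical cost of selecting tuning parameters. Irregular dependence on tuning has been shown for the constrained lasso (Chatterjee, 2014), for cross-validated ridge regression (Stephenson et al., 2021), and for noiseless recovery as $q$ varies (Wang et al., 2011). Zhang et al. (2017) construct designs on which separable penalties have poor local minima. We know of no sharp bound on the grid size for nonconvex orders, where the estimator jumps as the tuning parameters move.

In this paper we give such a bound, up to logarithms, for $p\le n^a$ with $a<1/3$. Section 2 defines the loss due to a grid and presents a model in which the good tuning parameters form a very small random set. Section 3 gives a grid that is sufficient for all models in our class and shows that its size is optimal. Proofs are collected in Section 4.

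## 2 Bridge estimators tuned by grid search

### 2.1 Background

Let $\mathcal M$ be the class of models (1.1) with at most $p$ predictors and $\|X\beta\|^2\le n$. Put $\ell=\log n$ and

$$L(\lambda,q)=\|X\hat\beta(\lambda,q)-X\beta\|^2 .$$

Least squares has expected loss at most $p$. At a tie in (1.2) we take a minimizer of smallest loss, although the arguments below apply to every minimizer.

Fix $0<q_-<q_+$ and let $\Theta=[1/n,n]\times[q_-,q_+]$. A *grid* is a finite set $G\subset[0,\infty)\times[q_-,\infty)$ that may depend on $n$ and $p$, but not on $X$ or $Y$. We measure it by

$$\mathcal R(G)=\sup_{\mathcal M}\frac{1+E\min_G L}{1+E\inf_\Theta L}.$$

The minima are inside the expectations because validation chooses the tuning parameters after the training sample has been drawn.

Validation nearly attains the numerator. Suppose that $\hat g\in G$ best predicts an independent copy of $Y$, and that $g^*$ minimizes $L$ over $G$. Comparing their validation errors gives the standard bound $L(\hat g)^{1/2}\le L(g^*)^{1/2}+2Z$. Here $Z$ is, given $Y$, the largest absolute value of at most $|G|$ standard normal variables. Hence

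$$EL(\hat g)\le 2E\min_G L+C\log(2|G|). \tag{2.1}$$

Throughout, $n$ is sufficiently large. The positive constants $c$ and $C$ depend only on the quantities declared fixed.

### 2.2 A model with few good tuning parameters

**Theorem 1.** (Narrow window). *Fix $a<1/3$ and $0<q_-\le\bar q\le1/2$. Let $p\le n^a$ and*

$$\ell\le T\le\min\{p\ell^{-11},\,n^{q_-/(3\bar q)}\}.$$

*For every $\lambda_0\in[\ell^2,2\ell^2]$ and $q_0\in[\bar q+1/\ell,\bar q+2/\ell]$ there are a model in $\mathcal M$ with five nonzero coefficients and an event $\mathcal E$ of probability at least $1-n^{-3}$ with the following properties.*

*(i) On $\mathcal E$, some pair with $\lambda\in[\lambda_0/2,\lambda_0]$ and $|q-q_0|\le1/\ell$ has $L(\lambda,q)\le C\ell$.*

*(ii) On $\mathcal E$, every pair with $\lambda\ge0$, $q\ge q_-$ and $L(\lambda,q)\le T$ satisfies*

$$|\log(\lambda/\lambda_0)|\le C\ell^5/\sqrt p,\qquad |q-q_0|\le C\sqrt{T\ell/n}. \tag{2.2}$$

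*(iii) For each deterministic $\lambda\ge0$ and $q\ge q_-$,*

$$P\{\mathcal E,\ L(\lambda,q)\le T\}\le C\ell^5\sqrt{T/p}.$$

The construction works as follows. One block of predictors offers three competing fits. One is correct, and the other two err in opposite directions. At $(\lambda_0,q_0)$ the wrong fits receive a penalty discount that cancels their squared errors. A change in $q$ tilts the three costs in the same proportions as the noise does. The correct fit therefore wins only in a thin wedge whose position is random. A second block cuts off this wedge, because it jumps to a dense fit when $\lambda$ falls slightly below $\lambda_0$.

Take $\bar q=q_-$ and $T=p\ell^{-11}$, with $p\ge\ell^{12}$. Then (iii) shows that every deterministic pair with $q\ge q_-$ has risk at least $T/2$. This includes pairs chosen with knowledge of $X$ and $\beta$.

## 3 The size of an optimal grid

The next result needs no eigenvalue or sparsity condition.

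**Theorem 2.** (Sufficient grid). *Fix $0<q_-<q_+$ and let $1\le R\le p\le\sqrt n$. Let $G$ be a product grid covering $[1/(4n),n]\times[q_-,q_+]$, with mesh $p^{-1/2}\ell^{-5/2}$ in $\log\lambda$ and mesh $R(np)^{-1/2}\ell^{-5/2}$ in $q$. Add the order $1$ if it lies in $[q_-,q_+]$. Then*

$$|G|\le Cp\sqrt n\,\ell^6/R\qquad\text{and}\qquad\mathcal R(G)\le CR.$$

Together, the two theorems determine the worst-case factor for every grid size.

**Theorem 3.** (Optimal size). *Fix $a<1/3$, $0<q_-\le1/2$ and $q_+>q_-$. For $p\le n^a$ and $K\ge1$, put $\rho=\min\{p,1+p\sqrt n/K\}$. Then*

$$c\ell^{-13}\rho\le\inf_{|G|\le K}\mathcal R(G)\le C\ell^6\rho .$$

*Moreover, if $|G|\le\sqrt n$ and $p\ge\ell^{13}$, some model in $\mathcal M$ with five nonzero coefficients satisfies*

$$P\{\min_GL>p\ell^{-12}\}\ge1-C\ell^{-1/2},\qquad E\inf_\Theta L\le C\ell .$$

**Remarks.**

(i) With $q_-=0.1$, the last statement applies to the grid of Park and Yoon and to every rule for selecting from it. On the same model, validation over the grid of Theorem 2 with $R=1$ has risk $O(\log n)$, by (2.1).

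(ii) Theorem 1 allows the window to lie well above $q_-$, but it does use a fixed lower limit on the orders. Best subset selection, the limiting case $q=0$, has risk $O(\log n)$ on our sparse example (Foster and George, 1994).

(iii) The results concern global minimizers of (1.2), not their local linear or quadratic approximations. The design in Theorem 1 is singular. The powers of $\ell$ have not been optimized and make the bounds uninformative at ordinary sample sizes. We do not determine the optimal grid size for larger $p$.

## 4 Appendix

We write $A\lesssim B$ for $A\le CB$. The notation $\tilde O$ hides fixed powers of $\ell$, and $\eta>0$ is a constant that may decrease from line to line. Let $r=Y-X\hat\beta$. Differentiating the objective along the ray through a minimizer gives

$$\frac{\lambda q}{2}\sum_j|\hat\beta_j|^q=\langle r,X\hat\beta\rangle . \tag{4.1}$$

### 4.1 Proof of Theorem 1

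Put $N=\sqrt{n/2}$, $k=\lfloor(p-7)/2\rfloor$ and $\delta=\ell^5/\sqrt k$. The assumptions give

$$k\asymp p,\qquad k\gtrsim\ell^{12},\qquad \delta T\le\sqrt T,\qquad k^{3/2}\le Nn^{-\eta}. \tag{4.2}$$

Choose centered orthonormal vectors $u,v,w_1,w_2,w_3,e_1,\dots,e_k,f_1,\dots,f_k$, and set $\bar e=k^{-1/2}\sum_je_j$. We write $z_u=\langle z,u\rangle$, and similarly for other coordinates. The design has three blocks spanning orthogonal subspaces, so both the minimization and the loss split over the blocks.

Let $\mathcal E$ be the event on which:

- the coordinates of $z$ along all these vectors, including $\bar e$, are at most $C\sqrt\ell$ in absolute value;
- $|\sum_jz_{e_j}^2-k|\le C\sqrt{k\ell}$;
- at least $k/4$ of the $|z_{f_j}|$ are at least $1$.

Standard tail bounds give $P(\mathcal E)\ge1-n^{-3}$. We work on $\mathcal E$ and write $\Delta=q-q_0$.

**The first block.** Let $g(q,\phi)=1+\cos^q\phi+\sin^q\phi$. Let $H(q,\phi)$ be the entropy of the probability vector $\pi=(1,\cos^q\phi,\sin^q\phi)/g$. Direct differentiation gives

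$$\partial_q\{q^{-1}\log g\}=-H/q^2$$

and

$$q^{-2}\partial_\phi H=\pi_1\pi_3|\log\sin\phi|\cot\phi-\pi_1\pi_2|\log\cos\phi|\tan\phi+\pi_2\pi_3(\tan\phi+\cot\phi)\log\cot\phi .$$

If $0<\tan\phi<1$ and $q\le1$, the first term exceeds the second in size and the third is positive. Thus $H$ is strictly increasing in $\phi$ there.

For $i\in\{-1,0,1\}$ take $\phi_i=1/2+i\vartheta$, where $\vartheta>0$ is a small constant fixed below. Define

$$d_i=\frac{H(q_0,\phi_i)-H(q_0,\phi_0)}{q_0},\qquad M=\frac{2\sqrt T}{\min(d_1,|d_{-1}|)},\qquad m_i=Md_i .$$

Then $d_{-1}<0=d_0<d_1$ and $M\asymp\sqrt T$. Define $D_i$ by

$$\lambda_0D_i^{q_0}g(q_0,\phi_i)=N-m_i^2 .$$

It follows that $D_0\gtrsim N^2\ell^{-4}$, $\log D_0\lesssim\ell$, and $D_i/D_0=1+O(\vartheta)+o(1)$.

The five columns of the block are $w_1$, $w_2$ and

$$x_i=\frac{Nv+m_iu}{D_i}+\kappa_i(w_1\cos\phi_i+w_2\sin\phi_i),$$

where $\kappa_i=1-O(N^2/D_0^2)$ gives unit length. The signal is $Nv$, represented by $x_0,w_1,w_2$.

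Write the coefficient of $x_i$ as $D_i\gamma_i$, and let $\omega\in\mathbb R^2$ be the fit along $(w_1,w_2)$. The pair $(\gamma,\omega)$ parametrizes the block. The block loss is

$$N^2\Big(\sum_i\gamma_i-1\Big)^2+\Big(\sum_im_i\gamma_i\Big)^2+\|\omega\|^2 .$$

Set

$$\Lambda_i=\lambda D_i^qg(q,\phi_i),\qquad\Gamma_i=m_i^2-2m_iz_u+\Lambda_i-\Lambda_0 .$$

The definition of $D_i$ yields

$$\log\frac{\Lambda_i}{\Lambda_0}=\frac q{q_0}\log\Big(1-\frac{m_i^2}N\Big)-q\int_{q_0}^q\frac{H(s,\phi_i)-H(s,\phi_0)}{s^2}\,ds. \tag{4.3}$$

Finally, put

$$\xi=\Lambda_0/N-1,\qquad\zeta=2Mz_u+\Lambda_0\Delta .$$

Suppose that $N\ell^{-2}\lesssim\Lambda_0\lesssim N$ and $\Lambda_0|\Delta|\lesssim T$. Then (4.3) gives

$$\Lambda_i/\Lambda_0=1-m_i^2/N-d_i\Delta+O(\Delta^2+T^2/N^2).$$

Also $\Lambda_0/N=(\lambda/\lambda_0)\{1+O(\ell|\Delta|)\}$. By (4.2), under these two conditions,

$$|\Lambda_i-\Lambda_0|\lesssim T,\qquad\Gamma_i=-\xi m_i^2-d_i\zeta+o(T/\sqrt k),\qquad\lambda/\lambda_0=1+\xi+O(k^{-1/2}). \tag{4.4}$$

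**Lemma 1.** *Suppose that $q_-\le q\le0.7$ and $Tn^\eta\le\Lambda_0\lesssim N\sqrt T$, and that a minimizer has loss $O(N)$ in the first block. Then exactly one $\gamma_i$ is nonzero. Let $Q_i$ be the objective when this nonzero value is assigned to index $i$, with $\omega$ unchanged. Then*

$$Q_i-Q_0=\Gamma_i+\tilde O(N^{-1/2})(T+|\Lambda_i-\Lambda_0|). \tag{4.5}$$

**Proof.** The loss bound gives $\sum_i\gamma_i=1+O(N^{-1/2})$ and $\|\omega\|\lesssim\sqrt N$. Comparison with the true coefficients bounds the penalty by $\Lambda_0+C\ell\le6\lambda D_0^q$. Hence $|\gamma_i|\le2\cdot6^{1/q_-}$.

The coefficient of $w_1$ is therefore

$$\omega_1-\sum_iD_i\kappa_i\gamma_i\cos\phi_i=-D_0\cos\phi_0\,\{1+O(\vartheta)+o(1)\}.$$

The same holds for $w_2$ with sines. Fix $\vartheta$, depending only on $q_-$, so small that both coefficients have size of order $D_0$.

Suppose that $\gamma_i$ and $\gamma_j$ are both nonzero. Replace them by $\gamma_i+t$ and $\gamma_j-t$, keeping $\omega$ fixed. At $t=0$ the squared error has second derivative $2(m_i-m_j)^2\lesssim T$. The penalty is smooth there, with second derivative at most $-c\Lambda_0$. This contradicts minimality.

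Let $\gamma$ now denote the nonzero value. At index $i$ the penalty is

$$\Lambda_i\gamma^q\{1+O(N^2/D_0^2+\|\omega\|/D_0)\}=\Lambda_i\gamma^q\{1+\tilde O(N^{-3/2})\}.$$

The only other term depending on $i$ is $(z_u-m_i\gamma)^2$. Now (4.5) follows from $\gamma=1+O(N^{-1/2})$, $|m_iz_u|\lesssim T$ and $\Lambda_i\lesssim N\sqrt T$. $\square$

**The second block.** Its columns are $e_1,\dots,e_k$, $w_3$ and

$$x_*=(N/F)\bar e+\kappa w_3,\qquad\kappa=(1-N^2/F^2)^{1/2}.$$

The signal is $N\bar e$, represented by $x_*$ and $w_3$. It also equals $B\sum_je_j$ with $B=N/\sqrt k$. The dense and sparse representations have penalties

$$\Lambda_d=\lambda kB^q,\qquad\Lambda_s=\lambda F^q(1+\kappa^q).$$

Choose $F>N$ so that $\Lambda_d-\Lambda_s=(1+2\delta)k$ at $(\lambda_0,q_0)$. This is possible by continuity, since $kB^{q_0}/N^{q_0}\to\infty$. We have $F/N\to\infty$ and $\log F\lesssim\ell$.

By (4.2), $kB^{q_0}\lesssim k^{3/4}N^{1/2}\le Nn^{-\eta}$. Thus, whenever $|\Delta|\le n^{-\eta}$,

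$$\Lambda_d\le n^{-\eta}\Lambda_0,\qquad\frac{\Lambda_s}{\Lambda_d}\to1,\qquad\Lambda_d-\Lambda_s=\frac\lambda{\lambda_0}(1+2\delta)k+O(n^{-\eta}\Lambda_0|\Delta|). \tag{4.6}$$

**Lemma 2.** *Suppose that $1/4\le\lambda\lesssim\ell^2$, $|\Delta|\le n^{-\eta}$ and $\Lambda_0|\Delta|\lesssim T$.*

*(a) If the loss in the second block is at most $T$, then $\Lambda_d-\Lambda_s\ge(1-\delta/2)k$.*

*(b) If $\lambda\ge\lambda_0/2$ and $\Lambda_d-\Lambda_s\ge(1+\delta/2)k$, that loss is $O(\ell)$.*

**Proof.** Let $\psi(y)=\min_\theta\{(y-\theta)^2+\lambda|\theta|^q\}$. For $y\ne0$ we have

$$|\theta|^q\ge|y|^q-|y|^{q-1}|\theta-y|. \tag{4.7}$$

We use four facts about $\psi$.

1. If $\lambda\ge1$ and $|y|<\sqrt\lambda/2$, the only minimizer is zero, because $|\theta|+\lambda|\theta|^{q-1}\ge\sqrt\lambda$.
2. Separating $|\theta|\le|y|/2$ from its complement gives $\psi(y)\ge\min\{y^2/4,\lambda|y/2|^q\}$.
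3. By (4.7), $0\le\lambda|y|^q-\psi(y)\le\lambda^2|y|^{2q-2}$, and every minimizer is within $\lambda|y|^{q-1}$ of $y$.
4. Subadditivity of $|\cdot|^q$ gives $\psi(y-z_{w_3})=\lambda|y|^q+O(\ell^4)$ uniformly in $y$.

Let $Ft$ be the coefficient of $x_*$. Minimizing over the other coefficients leaves

$$\Phi(t)=\sum_j\psi\{B(1-t)+z_{e_j}\}+\Lambda_s|t|^q+O(\ell^4).$$

By (4.6), $k\lambda B^{q-1}=\sqrt k\,\Lambda_d/N\lesssim n^{-\eta}\sqrt k$. Let $t_0>0$ be a small constant. Fact 3 then gives

$$\Phi(t)=\Lambda_d|1-t|^q+\Lambda_s|t|^q+O(\sqrt k\,\ell^4)\qquad\text{for }|1-t|\ge t_0. \tag{4.8}$$

In particular $\Phi(0)=\Lambda_d+O(\sqrt k\,\ell^4)$.

First let $\lambda<\lambda_0/2$. Then $\Lambda_d-\Lambda_s\le0.6k$ by (4.6). Suppose that the loss is at most $T$. The squared residuals along the $e_j$ then sum to at least $0.9k$.

If $B|1-t|\ge1$, (4.7) bounds the penalty on the $e_j$ below by $\Lambda_d|1-t|^q-\lambda\sqrt{kT}$, and $\lambda\sqrt{kT}=o(k)$. If $B|1-t|<1$, then $\Lambda_s|t|^q\ge\Lambda_s-\Lambda_s/B=\Lambda_s-o(k)$. In both cases the objective is at least $\min(\Lambda_d,\Lambda_s)+0.8k$, which exceeds $\Phi(0)$. So the loss exceeds $T$, and (a) holds vacuously.

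Now let $\lambda\ge\lambda_0/2$. Fact 1 gives $\Phi(1)=\Lambda_s+k+O(\sqrt k\,\ell^4)$. Put $y=B|1-t|$ and consider three ranges.

*Range I: $y\le\sqrt\lambda/4$.* All coefficients of the $e_j$ vanish, by fact 1. Hence

$$\Phi(t)\ge\sum_jz_{e_j}^2-z_{\bar e}^2+\Lambda_s(1-y/B)-O(\ell^4)\ge\Lambda_s+k-O(\sqrt k\,\ell^4).$$

At a minimizer in this range, fact 3 gives $|r_{w_3}|\lesssim\Lambda_s/F$. Stationarity in the coefficient of $x_*$ then gives $|r_{\bar e}|\lesssim\Lambda_s/N\le1$. The estimation error lies in the span of $\bar e$ and $w_3$, so the loss is $O(\ell)$.

*Range II: $\sqrt\lambda/4<y<t_0B$.* By fact 2, the sum in $\Phi$ is at least $k\min\{y^2/16,\lambda(y/4)^q\}$. Also

$$\Lambda_s-\Lambda_s|t|^q\le2k\lambda B^{q-1}y .$$

For small $t_0$ this is at most half of the preceding bound. The other half exceeds $3k$. Thus $\Phi(t)>\Phi(1)$, and this range contains no minimizer.

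*Range III: $|1-t|\ge t_0$.* Here $\Lambda_d|1-t|^q+\Lambda_s|t|^q\ge\Lambda_d$. On $[0,1-t_0]$ this follows from concavity, the endpoint values and $\Lambda_s/\Lambda_d\to1$. For $t\le0$ the first term suffices, and for $t\ge1+t_0$ the second does. By (4.8), $\Phi(t)\ge\Lambda_d-O(\sqrt k\,\ell^4)$. Fact 3 shows that the residuals along the $e_j$ have norm at most $1$, so the loss is at least $k/2>T$.

Under the hypothesis of (a), the minimizer must be in Range I. Comparison with $\Phi(0)$ proves (a), because $\delta k=\sqrt k\,\ell^5$. Under the hypothesis of (b), comparison with $\Phi(1)$ excludes Range III. $\square$

**The third block.** Its columns are $f_1,\dots,f_k$, and it carries no signal. The whole design has $2k+7\le p$ standardized columns, and $\|X\beta\|^2=2N^2=n$.

**Proof of (ii) and (iii).** Suppose that $q\ge q_-$ and $L(\lambda,q)\le T$.

If $\lambda<1/4$ and $|z_{f_j}|\ge1$, the coefficient $\operatorname{sgn}(z_{f_j})$ has a smaller objective than any value in $[-1/2,1/2]$. The third block would then have loss at least $k/16>T$. Hence $\lambda\ge1/4$.

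In the first block some $|\gamma_i|$ is at least $1/4$. Applying (4.1) to this block gives

$$\lambda q(D_0/8)^q\lesssim N\sqrt T\lesssim N^{4/3}.$$

Therefore $q<0.7$ and $\Lambda_0\lesssim N\sqrt T$. The upper bound on $T$ gives $\Lambda_0\ge D_0^{q_-}/4\ge Tn^\eta$. So Lemma 1 applies. The active index is $0$, since $|m_{\pm1}|\ge2\sqrt T$. Consequently $Q_{\pm1}\ge Q_0$, and (4.5) gives $\Lambda_0-\Lambda_{\pm1}\le CT$.

Choose $i=1$ if $\Delta\ge0$ and $i=-1$ otherwise. By (4.3), $\log(\Lambda_i/\Lambda_0)\le-c(|\Delta|+T/N)$. Hence

$$\Lambda_0|\Delta|\lesssim T,\qquad\Lambda_0\lesssim N .$$

It follows that $|\Delta|\le n^{-\eta}$ and $\Lambda_0\asymp N\lambda/\lambda_0\gtrsim N\ell^{-2}$. Thus (4.4), (4.6) and Lemma 2 all apply.

By (4.4) and (4.5),

$$\xi m_i^2+d_i\zeta\le T/\sqrt k,\qquad i=\pm1 .$$

The numbers $d_{\pm1}$ have opposite signs. Dividing by $|d_i|$ and adding bounds $\xi$ from above, and each inequality separately bounds $\zeta$ on one side:

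$$\xi\le C/\sqrt k,\qquad|\zeta|\lesssim T(|\xi|+k^{-1/2}).$$

In particular $\Lambda_0|\Delta|\lesssim T|\xi|+\sqrt{T\ell}$. Substituting in (4.6) gives

$$\Lambda_d-\Lambda_s=(1+\xi)(1+2\delta)k+o(k|\xi|)+O(\sqrt k). \tag{4.9}$$

Lemma 2(a) now forces $\xi\ge-3\delta$. We conclude that

$$|\xi|\le3\delta,\qquad|\zeta|\lesssim\delta T,\qquad|\Delta|\lesssim\sqrt{T\ell}/N .$$

Together with (4.4), this proves (ii). For deterministic $(\lambda,q)$, the bound on $\zeta$ confines $z_u$ to a deterministic interval of length $O(\delta\sqrt T)$. This proves (iii).

**Proof of (i).** Take

$$\Delta=-\frac{2Mz_u}{(1-\delta)N},$$

and choose $\lambda$ so that $\Lambda_0=(1-\delta)N$. Then $\xi=-\delta$ and $\zeta=0$. Both (4.4) and (4.9) hold, and the pair lies in the stated range.

Comparison with the true coefficients shows that the loss in the first block is $O(N)$, so Lemma 1 applies. By (4.4) and (4.5),

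$$Q_i-Q_0=\delta m_i^2+o(T/\sqrt k)>0,\qquad i=\pm1 .$$

The active columns are therefore $x_0,w_1,w_2$, with coefficients of order $D_0$. Stationarity gives $|r_{w_1}|+|r_{w_2}|\lesssim N/D_0$, and then $|r_v|\lesssim1$. The error lies in the span of $v,w_1,w_2$, so this block has loss $O(\ell)$.

By (4.9), Lemma 2(b) applies to the second block. By fact 1, the estimate in the third block is zero. $\square$

### 4.2 Proof of Theorem 2

The bound on $|G|$ is immediate. Only the projection of $z$ on a $p$-dimensional space containing the columns matters, so we take $z\sim N(0,I_p)$. Write

$$\mu=X\beta,\qquad h_b=Xb-\mu,\qquad P_q(b)=\sum_j|b_j|^q .$$

Comparison with $b=0$ bounds both the loss and the penalty of a minimizer by $C(n+\|z\|^2)$.

The first lemma controls the selected model through the Jacobian of the fit. For the lasso, the corresponding use of Stein's formula is familiar; see Bellec and Zhang (2021).

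**Lemma 3.** *Fix $\lambda>0$ and $q\le1$. With probability at least $1-e^{-t}$, every minimizer $b$ whose active columns have rank $j$ satisfies*

$$j\log2\le\langle z,h_b\rangle+\|h_b\|^2/2+t .$$

**Proof.** The function

$$V(z)=\max_b\{\langle z,h_b\rangle-\|h_b\|^2/2-\lambda P_q(b)/2\}$$

is finite and convex. By Alexandrov's theorem it is twice differentiable almost everywhere. At such a point, $\nabla V(z)=h_b$ for every minimizer $b$.

Let $\alpha$ be supported on the support of $b$, and put $d=X\alpha$. For small $s$, the function $P_q$ is concave on the segment joining $b\pm s\alpha$. Using these two points as competitors gives

$$V(z+sd)+V(z-sd)-2V(z)\ge s^2\|d\|^2 .$$

Thus $\nabla^2V$ has at least $j$ eigenvalues that are at least $1$, and $\det(I+\nabla^2V)\ge2^j$.

For a strictly convex $U$ on $\mathbb R^p$ and measurable $\varphi\ge0$, the change of variables inequality (McCann, 1997) states that $\int\varphi(\nabla U)\det\nabla^2U\le\int\varphi$. Apply it to $U=V+\|z\|^2/2$ and the standard normal density. This gives

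$$E\big[\det(I+\nabla^2V)\exp\{-\langle z,\nabla V\rangle-\|\nabla V\|^2/2\}\big]\le1 .$$

Markov's inequality completes the proof. $\square$

Let $G_1$ be a product grid covering $[1/(2n),n]\times[q_-,q_+]$, with mesh $n^{-2}$ in both $\log\lambda$ and $q$. Let $\mathcal F$ be the set of $z$ for which:

- $\|z\|^2\le p+C\sqrt p\,\ell$;
- for every $j\ge0$, the projection of $z$ on the span of $\mu$ and any $j$ columns has squared norm at most $C(j+1)\ell$;
- the conclusion of Lemma 3 holds with $t=10\ell$ at all points of $G\cup G_1$ with $q\le1$.

Union bounds give $P(\mathcal F)\ge1-n^{-3}$. On $\mathcal F$, the second condition gives $|\langle z,h_b\rangle|\lesssim\sqrt{(j+1)\ell L}$. The third then gives $j+1\lesssim\ell(1+L)$. Hence, at these grid points,

$$|\langle z,h_b\rangle|\lesssim\ell(1+L). \tag{4.10}$$

**Shrinking the noise.** Put $\tau=1/(\sqrt p\,\ell)$ and $z'=(1-\tau)z$. A rescaling of this size changes the law very little, a device used by Chatterjee (2019) for fluctuation bounds. At $w\in\mathcal F$, the log ratio of the density of $z$ to that of $z'$ is

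$$p\log(1-\tau)+\tfrac12\|w\|^2\{(1-\tau)^{-2}-1\}\le C .$$

So every measurable $J$ with $0\le J(w)\lesssim n+\|w\|^2$ satisfies

$$EJ(z)\le1+CE[J(z');\ z\in\mathcal F,\ z'\in\mathcal F]. \tag{4.11}$$

Assume from now on that $z,z'\in\mathcal F$. Let $b$ be a minimizer for noise $z$ and parameters $(\lambda,q)$, with loss $L$. Let $b'$ be a minimizer for noise $z'$ and parameters $(\lambda',q')$, with loss $L'$. Suppose that $\lambda'=(1-\tau)\lambda e^\epsilon$ with $|\epsilon|\le1$, and that $|q-q'|\le1/\ell$.

With $A(b)=\|h_b\|^2-2\langle z,h_b\rangle$, optimality gives

$$A(b)+\lambda P_q(b)\le A(b')+\lambda P_q(b'),$$

$$(1-\tau)A(b')+\tau L'+\lambda'P_{q'}(b')\le(1-\tau)A(b)+\tau L+\lambda'P_{q'}(b).$$

Multiply the first inequality by $(1-\tau)e^\epsilon$ and add the second:

$$\tau(L'-L)\le2|\epsilon||A(b')-A(b)|+\lambda'|(P_{q'}-P_q)(b)|+\lambda'|(P_{q'}-P_q)(b')|. \tag{4.12}$$

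For the parameter ranges in use, all coordinates of $b$ and $b'$ are at most $n^C$ in size. Apply the mean value theorem in $q$, treating coordinates smaller than $n^{-C}$ separately. This gives

$$\lambda'|(P_{q'}-P_q)(b)|\lesssim\ell|q-q'|\{1+\lambda P_q(b)\}.$$

The same bound holds for $b'$, with $\lambda'P_{q'}(b')$ on the right.

By (4.1),

$$\lambda P_q(b)=\frac2q\{\langle z,\mu\rangle+\langle z-\mu,h_b\rangle-L\}\lesssim\sqrt{n\ell(1+L)} .$$

Also $\lambda'P_{q'}(b')\le\lambda'P_{q'}(b)+\|z'-h_b\|^2$. This obeys the same bound, because $p\le\sqrt n$ and $L\lesssim n$. Thus (4.12) becomes

$$L'-L\le\frac{2|\epsilon|}\tau|A(b')-A(b)|+\frac{C|q-q'|\ell^{3/2}}\tau\sqrt{n(1+L)}. \tag{4.13}$$

**Rounding to the grids.** First let $(\lambda,q)\in\Theta$, and round $((1-\tau)\lambda,q)$ to $G_1$. Since $|A(b)|+|A(b')|\lesssim n$, (4.13) gives $L'\le L+1$. By (4.11),

$$E\min_{G_1}L\lesssim1+E\inf_\Theta L. \tag{4.14}$$

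Next let $(\lambda,q)\in G_1$, and round $((1-\tau)\lambda,q)$ to $G$ without crossing the order $1$. Then

$$|\epsilon|\le\tau\ell^{-3/2},\qquad|q-q'|\le R\tau n^{-1/2}\ell^{-3/2}.$$

If $q\le1$, (4.10) applies to both minimizers. Hence (4.13) gives

$$L'-L\le C\ell^{-1/2}(1+L+L')+CR\sqrt{1+L},$$

so $L'\lesssim R(1+L)$.

If $q>1$, first use (4.13) with $\epsilon=0$. For noise $z'$, the fit at $((1-\tau)\lambda,q')$ has loss $L''\lesssim R(1+L)$. Let $r''$ be its residual, and let $d$ be this fit minus the fit at $(\lambda',q')$. Since $q'\ge1$, monotonicity of the subgradient gives

$$\|d\|^2\le(e^\epsilon-1)\langle r'',d\rangle .$$

Therefore $\|d\|\le2|\epsilon|(\|z'\|+\sqrt{L''})\lesssim1+\sqrt{L''}$, and again $L'\lesssim R(1+L)$.

A second application of (4.11) gives $E\min_GL\lesssim R(1+E\min_{G_1}L)$. Combining this with (4.14) proves the theorem. $\square$

### 4.3 Proof of Theorem 3

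For the upper bound, apply Theorem 2 with $R=\max\{1,Cp\sqrt n\,\ell^6/K\}$ if this is at most $p$. Otherwise use a single point with $\lambda=0$, for which $\mathcal R\le1+p\lesssim\ell^6\rho$.

For the lower bound, let $|G|\le K$ and

$$T=\ell^{-12}\min\{p,\ p\sqrt n/K\}.$$

If $T<\ell$, it suffices to note that $\mathcal R(G)\ge c$, as a model with one predictor and no signal shows.

Otherwise apply Theorem 1 with $\bar q=q_-$. Draw $\log\lambda_0$ and $q_0$ independently and uniformly from their allowed intervals. A given point of $G$ satisfies (2.2) with probability at most $C\ell^{13/2}\sqrt{T/(np)}$. So for some $(\lambda_0,q_0)$, at most $CK\ell^{13/2}\sqrt{T/(np)}$ points of $G$ satisfy (2.2).

In the corresponding model, parts (ii) and (iii) give

$$P\{\min_GL\le T\}\le n^{-3}+\frac{C\ell^{23/2}KT}{p\sqrt n}\le C\ell^{-1/2}.$$

Part (i), with the bound $L\lesssim n+\|z\|^2$ outside $\mathcal E$, gives $E\inf_\Theta L\lesssim\ell$. Hence

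$$\mathcal R(G)\gtrsim T/\ell\gtrsim\ell^{-13}\rho .$$

When $K\le\sqrt n$ we have $T=p\ell^{-12}$, which gives the last statement. $\square$
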